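# A SHORT PROOF OF THE LIMIT THEOREM FOR THE INTEGRATED FUNCTIONAL WEISSMAN ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Gardes and Stupfler (2019) showed that their integrated Weissman estimator of a conditional extreme quantile inherits the limiting distribution of the tail index estimator plugged into it. The conditional distribution is heavy-tailed with a negative second-order parameter, the covariate may be infinite-dimensional, and rate conditions control the bias, the variation in the covariate and the range of extrapolation. We give a short proof of this theorem under weaker hypotheses. It rests on one uniform comparison of the largest local observations with an exact Pareto sample, and uses no approximation by Gaussian processes. The same comparison gives the asymptotic normality of their tail index estimator for nonincreasing square-integrable kernels, with two corrections to the published statement.

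**Key-Words:**

- *conditional extreme quantile; functional covariate; tail index; uniform order statistics; Weissman estimator.*

**AMS Subject Classification:**

- 62G05, 62G20, 62G30, 62G32.

## 1. INTRODUCTION

Risk assessment often calls for a quantile so high that no observation has yet exceeded it. When the tail is heavy, the method of Weissman [15] reaches such a quantile by multiplying a lower empirical quantile by a power factor. The exponent is the tail index, which can be estimated as in Hill [12] or, with a general kernel, as in Csörgő *et al.* [5].

If a covariate is recorded, these estimators can be localized around a point of the covariate space. Gardes and Girard [9] did so for the tail index with a fixed design. Random covariates were considered by Daouia *et al.* [6] and Gardes and Stupfler [10], among others. In [11], Gardes and Stupfler allowed a functional random covariate and averaged Weissman's estimator over a range of starting levels. Their main result, [11, Theorem 3.1], transfers the limiting distribution of a tail index estimator to this average. A companion result, [11, Theorem 3.2], supplies a family of tail index estimators to which it applies.

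The proofs in [11], which are the only ones we know of, take a proposition and seven lemmas, and import two substantial theorems. One is the Gaussian approximation of the tail quantile process (de Haan and Ferreira [8, Theorem 2.4.8]). The other is the limit theorem for weighted log-spacings of Beirlant *et al.* [1], whose exponential representation also underlies [9]. Lighter methods exist when there is no covariate. Boucheron and Thomas [4] analyze Hill's estimator through the representations of Rényi and Karamata. Bobbia *et al.* [3] treat the Hill estimator and the ordinary Weissman estimator by coupling the exceedances with a Pareto sample and bounding Wasserstein distances. Their approach is the closest in spirit to ours.

Our purpose is to deduce both theorems of [11] from one elementary expansion, Proposition 4.1. When the second-order parameter is negative, the log-quantile function is that of a Pareto distribution plus a monotone remainder that vanishes far in the tail. Monotonicity then controls both this remainder and the effect of the covariate in the *unweighted* supremum norm, all the way to the sample maximum. Both estimators are stable under such perturbations of the log-quantiles, so neither a Gaussian process nor an error analysis of the individual log-spacings is needed. The only tools are the exponential representation of uniform order statistics, Kolmogorov's maximal inequality, Karamata's integration theorem and, for the tail index, Lyapunov's central limit theorem.

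Several ingredients have earlier sources. The comparison of local order statistics through the oscillation of the log-quantile function is from [10, 11]. Viewing a tail estimator as a functional of the empirical quantile function is the approach of [5] and Drees [7]. The uniformity of the second-order expansion for a negative parameter is classical; it appears as condition (A.3) in [9], and see also [3, Proposition 3.1]. Our contribution is the short route through these ideas.

Section 2 recalls the estimators. Section 3 states the results and compares them with those of [11]. They are proved in Section 4, using two short lemmas established in the Appendix.

## 2. FUNCTIONAL EXTREME QUANTILES: SETTING AND ESTIMATORS

The data $(X_i,Y_i)$, $1\le i\le n$, are independent and distributed as a pair $(X,Y)$, where $Y\ge0$ and $X$ lies in a Polish space $\mathcal E$ carrying a semi-metric $d$. Write $S(\cdot|x')$ for a regular conditional survival function of $Y$ given $X=x'$, and
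$$Q(\alpha|x'):=\inf\{y>0 : S(y|x')\le\alpha\},\qquad 0<\alpha<1 .$$
This function is nonincreasing in $\alpha$. A point $x\in\mathcal E$ is fixed throughout and dropped from the notation, so that $Q(\alpha):=Q(\alpha|x)$.

Given nonrandom sequences $h=h_n>0$ and $u=u_n\in(0,1)$, let $B:=\{x' : d(x,x')\le h\}$ and
$$M:=\#\{i\le n: X_i\in B\},\qquad m:=n\,\mathbb P(X\in B),\qquad K:=uM,\qquad k:=um .$$
We call an observation *local* if $X_i\in B$.

### 2.1. The extreme quantile estimator

Let $Y_{(1)}\ge\dots\ge Y_{(M)}$ be the local responses in decreasing order. The generalized inverse of their empirical survival function is
$$\widehat Q_n(\alpha)=Y_{(\lfloor\alpha M\rfloor+1)},\qquad 0<\alpha<1. \tag{2.1}$$
Fix $\tau\in(0,1]$, let $\mu=\mu_n$ be a probability measure on $[\tau u,u]$, and let $\widehat\gamma_n$ be any estimator of the tail index at $x$. The integrated Weissman estimator of $Q(\beta)$, for $\beta=\beta_n\in(0,1)$, is
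$$\check Q_n(\beta):=\int_{[\tau u,u]}\widehat Q_n(\alpha)\Big(\frac\alpha\beta\Big)^{\widehat\gamma_n}\mu(d\alpha). \tag{2.2}$$

### 2.2. The tail index estimator

With the normalization adopted in [11], the estimator associated with a weight function $\Psi$ is
$$\widehat\gamma_n(u):=\int_0^u\Psi(\alpha,u)\log\frac{\widehat Q_n(\alpha)}{\widehat Q_n(u)}\,d\alpha. \tag{2.3}$$
An estimator that is undefined because $M=0$ or $\widehat Q_n(u)=0$ may be given any value. Under our hypotheses these events have probability tending to 0.

## 3. MAIN RESULTS

The model is that of [11], and it is needed only at the point $x$.

**$(H_{SO})$** There are constants $\gamma>0$, $c>0$, $\rho<0$, $t_0\ge1$ and a locally integrable function $\Delta$ such that
$$Q(1/t)=c\,t^{\gamma}\exp\Big(\int_{t_0}^t\frac{\Delta(z)}z\,dz\Big),\qquad t>t_0 .$$
The function $\Delta$ is ultimately positive or ultimately negative, and $\Delta(zt)/\Delta(t)\to z^\rho$ as $t\to\infty$ for every $z>0$.

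The display preceding $(H_{SO})$ in [11] has $-\gamma$ in place of $\gamma$. This is a misprint, and the form above is the one used in the proof of [11, Lemma A.3].

Dependence on the covariate is measured by
$$\omega(\alpha_1,\alpha_2):=\sup_{\alpha\in[\alpha_1,\alpha_2]}\ \sup_{x'\in B}\Big|\log\frac{Q(\alpha|x')}{Q(\alpha)}\Big| .$$
Our condition on the tuning sequences is the following.

**$(H_u)$** As $n\to\infty$, we have $u\to0$, $k\to\infty$ and $\sqrt k\,\Delta(1/u)=\mathcal O(1)$. Moreover, $\sqrt k\,\omega(\varepsilon,2u)\to0$ for some positive sequence $\varepsilon=\varepsilon_n$ with $m\varepsilon\to0$.

**Theorem 3.1.** *Assume $(H_{SO})$ and $(H_u)$. Suppose that $L:=\log(u/\beta)$ satisfies $L\to\infty$ and $L/\sqrt k\to0$, and that $\widehat\gamma_n-\gamma=\mathcal O_{\mathbb P}(k^{-1/2})$. Then*
$$\frac{\sqrt k}{L}\left(\frac{\check Q_n(\beta)}{Q(\beta)}-1\right)=\sqrt k\,(\widehat\gamma_n-\gamma)+\mathrm o_{\mathbb P}(1). \tag{3.1}$$

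For the estimator (2.3) we also need a condition on the weights.

**$(H_\Phi)$** There is a nonincreasing, square-integrable probability density $\Phi$ on $(0,1]$ such that, for every $u$, the function $\Psi(\cdot,u)$ is integrable on $(0,u)$ and
$$\int_0^{su}\Psi(\alpha,u)\,d\alpha=s\,\Phi(s),\qquad 0<s\le1 .$$

Condition $(H_\Psi)$ of [11] implies $(H_\Phi)$. It asks in addition for an integrable power $\Phi^{2+\kappa}$ and for a function dominating the increments of $s\Phi(s)$, neither of which is used here. The Hill and Zipf weights of [11] correspond to $\Phi(s)=1$ and $\Phi(s)=\log(1/s)$.

**Theorem 3.2.** *Assume $(H_{SO})$, $(H_u)$ and $(H_\Phi)$, and suppose that $\sqrt k\,\Delta(1/u)\to\theta\in\mathbb R$. Then*
$$\sqrt k\,(\widehat\gamma_n(u)-\gamma)\xrightarrow{d}\mathcal N\left(\theta\int_0^1\Phi(s)s^{-\rho}ds,\ \gamma^2\int_0^1\Phi^2(s)\,ds\right). \tag{3.2}$$

The results of [11] concern the case where $u$ is of the order of a negative power of $m$.

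**Corollary 3.1.** *Assume $(H_{SO})$ and $m\to\infty$. Suppose that, for some $a\in(0,1)$, $\delta>0$ and $\lambda\in[0,\infty)$,*
$$\lim_{z\to\infty}z^{1-a}\Delta^2(z^a)=\lambda\qquad\text{and}\qquad m^{1-a}\,\omega^2(m^{-1-\delta},1-m^{-1-\delta})\to0 .$$
*Put $v_n:=m^{(1-a)/2}$ and $\theta:=\pm\sqrt\lambda$, with the ultimate sign of $\Delta$.*

*(i) Suppose that $0<\liminf um^a\le\limsup um^a<\infty$, that $\beta m^a\to0$ and that $v_n^{-1}\log(m^{-a}/\beta)\to0$. If $v_n(\widehat\gamma_n-\gamma)\xrightarrow{d}\Gamma$, then*
$$\frac{v_n}{\log(m^{-a}/\beta)}\left(\frac{\check Q_n(\beta)}{Q(\beta)}-1\right)\xrightarrow{d}\Gamma .$$

*(ii) If $um^a\to1$ and $(H_\Phi)$ holds, then $v_n(\widehat\gamma_n(u)-\gamma)$ converges in distribution to the normal law in (3.2).*

Part (i) is Theorem 3.1 of [11] in full, without the standing assumption made there that conditional quantile functions are continuous and decreasing. Part (ii) gives Theorem 3.2 of [11], whose printed statement needs two corrections.

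First, the asymptotic mean is printed with $\lambda$ in place of $\theta$, although $\lambda$ is the limit of a square. For example, take $Y$ independent of $X$, $\Delta(t)=2/t$, $a=1/3$ and $\Phi=1$. Then $\lambda=4$ and $\theta=2$, so the limiting mean is 1, whereas the printed formula gives 2.

Second, [11] assumes $\varphi_1(m)\le um^a-1\le\varphi_2(m)$, and states a rate of decay to 0 for $\varphi_2$ only. Its proof uses this rate for both functions, and the assumption then implies $um^a\to1$. Some condition on $\varphi_1$ is necessary: by Theorem 3.2, the choice $u=m^{-a}/2$ doubles the limiting variance of $v_n(\widehat\gamma_n(u)-\gamma)$.

## 4. PROOFS OF THE MAIN RESULTS

We begin with one representation of the quantile function and one of the sample.

Put $r:=-\rho>0$ and $b(\alpha):=\int_{1/\alpha}^\infty\Delta(z)\,dz/z$. By Lemma A.1, this integral converges and, for every $R>0$,
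$$\sup_{0<s\le R}\left|\frac{b(st)}{\Delta(1/t)}-\frac{s^r}r\right|\to0\qquad\text{as } t\downarrow0. \tag{4.1}$$
Condition $(H_{SO})$ therefore provides a constant $C$ such that
$$\log Q(\alpha)=C-\gamma\log\alpha-b(\alpha),\qquad 0<\alpha<1/t_0. \tag{4.2}$$

If $V$ is uniform on $(0,1)$, then $Q(V|x')$ has survival function $S(\cdot|x')$. To prove a statement about the law of the sample, we may thus take
$$Y_i=Q(V_i|X_i),$$
where the $V_i$ are independent, uniform, and independent of the covariates. Let $V_{(1)}<\dots<V_{(M)}$ be the local $V_i$ in increasing order. Given the covariates, these are the order statistics of $M$ independent uniform variables.

Let $T_1<T_2<\cdots$ be the partial sums of independent standard exponential variables, independent of $M$. The classical representation of uniform order statistics (Rényi [14]; see Reiss [13, Section 1.6]) states that, conditionally on $M$,
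$$(V_{(j)})_{j\le M}\overset d=(T_j/T_{M+1})_{j\le M}, \tag{4.3}$$
and that the variables $E_j:=j\log(T_{j+1}/T_j)$, $j\ge1$, are independent and standard exponential.

Finally, $M$ has mean $m$ and variance at most $m$. Under $(H_u)$ we have $m\to\infty$, so $K/k=M/m\to1$ in probability. We may therefore ignore the event $\{K<1\}$.

### 4.1. Proof of Theorem 3.1

For $0<s\le1$, let $W(s):=V_{(\lfloor sK\rfloor+1)}/u$. The next result expresses the largest local log-responses as those of an exact Pareto sample plus a deterministic bias.

**Proposition 4.1.** *Under $(H_{SO})$ and $(H_u)$, the following hold uniformly in $s\in(0,1]$:*
$$W(s)=s+\mathcal O_{\mathbb P}(k^{-1/2}), \tag{4.4}$$
$$\log\widehat Q_n(su)=C-\gamma\log\big(uW(s)\big)-\Delta(1/u)\frac{s^r}r+\mathrm o_{\mathbb P}(k^{-1/2}). \tag{4.5}$$

**Proof:** By (4.3), the process $W$ has the law of
$$s\mapsto\frac{T_{\lfloor sK\rfloor+1}}K\cdot\frac M{T_{M+1}} .$$
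Kolmogorov's inequality gives $\mathbb P(\max_{j\le p}|T_j-j|>t\sqrt p)\le t^{-2}$ for all $p\ge1$ and $t>0$. Apply it conditionally on $M$, with $p=\lfloor K\rfloor+1$ and with $p=M+1$. The first factor is then $s+\mathcal O_{\mathbb P}(k^{-1/2})$ uniformly in $s$, and the second is $1+\mathcal O_{\mathbb P}(m^{-1/2})$. Since $k\le m$, this proves (4.4).

The expected number of local $V_i$ below $\varepsilon$ is $m\varepsilon\to0$. Together with (4.4), this shows that the event $\{V_{(1)}\ge\varepsilon,\ W(1)\le2\}$ has probability tending to 1. We work on this event and write $\omega_n:=\omega(\varepsilon,2u)$.

Let $j\le\lfloor K\rfloor+1$, so that $V_{(j)}\in[\varepsilon,2u]$. As quantile functions are nonincreasing, a local observation satisfies
$$\begin{aligned}
Y_i&\ge Q(V_{(j)}|X_i)\ge e^{-\omega_n}Q(V_{(j)})&&\text{if } V_i\le V_{(j)},\\
Y_i&\le Q(V_{(j)}|X_i)\le e^{\omega_n}Q(V_{(j)})&&\text{if } V_i\ge V_{(j)}.
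\end{aligned}$$
The first line covers $j$ local observations, and the second covers all but $j-1$ of them. Hence $Y_{(j)}$ lies between the two outer bounds. By (2.1),
$$\sup_{0<s\le1}\big|\log\widehat Q_n(su)-\log Q(uW(s))\big|\le\omega_n=\mathrm o(k^{-1/2}).$$

Now expand $\log Q(uW(s))$ by (4.2). By (4.1) with $R=2$, then (4.4) and the uniform continuity of $s\mapsto s^r$ on $[0,2]$,
$$\frac{b(uW(s))}{\Delta(1/u)}=\frac{W(s)^r}r+\mathrm o(1)=\frac{s^r}r+\mathrm o_{\mathbb P}(1)$$
uniformly in $s$. Since $\Delta(1/u)=\mathcal O(k^{-1/2})$, (4.5) follows. □

**Proof of Theorem 3.1:** By (4.4), $\log W(s)=\log s+\mathcal O_{\mathbb P}(k^{-1/2})$ uniformly on $[\tau,1]$. Thus (4.5) gives
$$\sup_{\alpha\in[\tau u,u]}\big|\log\widehat Q_n(\alpha)+\gamma\log\alpha-C\big|=\mathcal O_{\mathbb P}(k^{-1/2}). \tag{4.6}$$
This bound depends only on the law of the sample, so it holds for the original data, whatever their relation to $\widehat\gamma_n$. Since $\beta\le u$ eventually, (4.1) and (4.2) also give
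$$\log Q(\beta)+\gamma\log\beta-C=-b(\beta)=\mathcal O(k^{-1/2}).$$
Subtracting, we find that, uniformly in $\alpha\in[\tau u,u]$,
$$\log\frac{\widehat Q_n(\alpha)(\alpha/\beta)^{\widehat\gamma_n}}{Q(\beta)}=(\widehat\gamma_n-\gamma)\log\frac\alpha\beta+\mathcal O_{\mathbb P}(k^{-1/2})=(\widehat\gamma_n-\gamma)L+\mathcal O_{\mathbb P}(k^{-1/2}),$$
because $|\log(\alpha/\beta)-L|\le\log(1/\tau)$. The average (2.2) lies between the infimum and the supremum of its integrand. Therefore
$$D_n:=\log\frac{\check Q_n(\beta)}{Q(\beta)}=(\widehat\gamma_n-\gamma)L+\mathcal O_{\mathbb P}(k^{-1/2}).$$
In particular, $D_n=\mathcal O_{\mathbb P}(L/\sqrt k)=\mathrm o_{\mathbb P}(1)$, so $e^{D_n}-1=D_n+\mathcal O_{\mathbb P}(L^2/k)$. Multiplying by $\sqrt k/L$ gives (3.1), with a remainder $\mathcal O_{\mathbb P}(1/L+L/\sqrt k)$. □

### 4.2. Proof of Theorem 3.2

By $(H_\Phi)$, the function $s\mapsto u\Psi(su,u)$ agrees almost everywhere with the derivative $\psi$ of $s\Phi(s)$. So $\psi$ is integrable, does not depend on $u$, and satisfies $\int_0^t\psi=t\Phi(t)$. For a bounded measurable function $f$ on $(0,1]$, put
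$$\Lambda(f):=\int_0^1\psi(s)\,[f(s)-f(1)]\,ds .$$
Then $\widehat\gamma_n(u)=\Lambda(\log\widehat Q_n(u\,\cdot))$. The functional $\Lambda$ is linear, vanishes on constants, and satisfies $|\Lambda(f)|\le2\|\psi\|_1\sup|f|$. If $f(s)-f(1)=\nu((s,1])$ for a finite measure $\nu$ on $(0,1]$, Fubini's theorem gives
$$\Lambda(f)=\int_{(0,1]}t\,\Phi(t)\,\nu(dt).$$

For $f(s)=-s^r/r$, the measure is $\nu(dt)=t^{r-1}dt$. For $f=-\log W$, it has mass $\log(V_{(j+1)}/V_{(j)})$ at $j/K$, for $1\le j\le\lfloor K\rfloor$. Applying $\Lambda$ to (4.5) thus yields
$$\widehat\gamma_n(u)=\gamma H_n+\Delta(1/u)\int_0^1\Phi(t)\,t^r\,dt+\mathrm o_{\mathbb P}(k^{-1/2}), \tag{4.7}$$
where
$$H_n:=\frac1K\sum_{j=1}^{\lfloor K\rfloor}\Phi\Big(\frac jK\Big)\,j\log\frac{V_{(j+1)}}{V_{(j)}} .$$
By (4.3), $\sqrt K(H_n-1)$ has the law of $Z(K)$, where
$$Z(\kappa):=\frac1{\sqrt\kappa}\sum_{j=1}^{\lfloor\kappa\rfloor}\Phi\Big(\frac j\kappa\Big)E_j-\sqrt\kappa. \tag{4.8}$$

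Let $F_\kappa$ and $F$ be the distribution functions of $Z(\kappa)$ and of $\mathcal N(0,\int_0^1\Phi^2)$. Lemma A.2 shows that $F_\kappa(t)\to F(t)$ for every $t$ as the real number $\kappa$ tends to infinity. Since $K$ is independent of $(E_j)$ and tends to infinity in probability, bounded convergence gives
$$\mathbb P(Z(K)\le t)=\mathbb E\,F_K(t)\to F(t).$$
As $K/k\to1$ in probability, (3.2) follows from (4.7) and Slutsky's lemma. □

### 4.3. Proof of Corollary 3.1

In both parts, $k/v_n^2=um^a$ is eventually bounded away from 0 and $\infty$. Hence $u\to0$ and $k\to\infty$. Applying (4.1) with $(s,t)=(1,u)$ and with $(s,t)=(um^a,m^{-a})$ gives
$$\Delta(1/u)\sim r\,b(u)\sim(um^a)^r\Delta(m^a).$$
Since $v_n\Delta(m^a)\to\theta$, we obtain
$$\sqrt k\,\Delta(1/u)=(um^a)^{r+1/2}\,(\theta+\mathrm o(1)).$$
This sequence is bounded, and it tends to $\theta$ when $um^a\to1$. For $\varepsilon:=m^{-1-\delta}$, we have $m\varepsilon\to0$ and eventually $[\varepsilon,2u]\subset[\varepsilon,1-\varepsilon]$. So $(H_u)$ holds, and (ii) follows from Theorem 3.2.

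In (i), $\log(m^{-a}/\beta)\to\infty$ and $L=\log(m^{-a}/\beta)+\mathcal O(1)$. The two sequences are therefore equivalent, and the hypotheses of Theorem 3.1 hold. Multiply (3.1) by the bounded sequence $v_n/\sqrt k$ and apply Slutsky's lemma. □

## APPENDIX

The first lemma concerns the deterministic remainder in (4.2).

**Lemma A.1.** *Under $(H_{SO})$, the integral $b(\alpha)$ converges for $0<\alpha<1/t_0$, and (4.1) holds for every $R>0$.*

**Proof:** Karamata's theorem (Bingham *et al.* [2, Proposition 1.5.10]) states that if $f$ is positive, measurable and regularly varying at infinity with index $-r<0$, then $\int_y^\infty f(z)\,dz/z$ is finite for large $y$ and equivalent to $f(y)/r$ as $y\to\infty$.

Applied to $|\Delta|$, it gives the convergence of the integral and $b(\alpha)\sim\Delta(1/\alpha)/r$ as $\alpha\downarrow0$. Setting $b(0):=0$, we deduce that $b(st)/\Delta(1/t)\to s^r/r$ for each $s\in[0,R]$. For small $t$, the left-hand side is nondecreasing in $s\in[0,R]$, because $\Delta$ ultimately has constant sign. On a compact interval, pointwise convergence of monotone functions to a continuous limit is uniform. □

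The second lemma is a central limit theorem for weighted sums of independent exponential variables. It is used only for the tail index estimator.

**Lemma A.2.** *Let $\Phi$ be a nonincreasing, square-integrable probability density on $(0,1]$. Then the variable $Z(\kappa)$ in (4.8) converges in distribution to $\mathcal N(0,\int_0^1\Phi^2)$ as $\kappa\to\infty$ through real values.*

**Proof:** Put $w_j:=\Phi(j/\kappa)/\sqrt\kappa$ and $\eta:=\int_0^{1/\kappa}\Phi^2$, so that $\eta\to0$. For $\kappa\ge1$, any nonnegative nonincreasing function $f$ on $(0,1]$ satisfies
$$\int_{1/\kappa}^1f\le\frac1\kappa\sum_{j=1}^{\lfloor\kappa\rfloor}f\Big(\frac j\kappa\Big)\le\int_0^1f .$$
Taking $f=\Phi$ and using the Cauchy–Schwarz inequality gives
$$|\mathbb EZ(\kappa)|\le\sqrt\kappa\int_0^{1/\kappa}\Phi\le\sqrt\eta\to0 .$$
Taking $f=\Phi^2$ gives $\operatorname{Var}Z(\kappa)=\sum_jw_j^2\to\int_0^1\Phi^2$. Finally, $\max_jw_j^2=\Phi^2(1/\kappa)/\kappa\le\eta$, so
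$$\sum_jw_j^3\,\mathbb E|E_j-1|^3\le\sqrt\eta\ \mathbb E|E_1-1|^3\int_0^1\Phi^2\to0 .$$
Lyapunov's central limit theorem therefore applies along every sequence $\kappa\to\infty$. □
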